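# Differential Privacy via Optimization Error: Every Solver of a Sketched Least Squares Problem Is Private Until It Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma [Ma24] asked whether the randomness of a Gaussian sketch can make kernel ridge regression differentially private, and reported a failed attempt in which the sketched problem is solved exactly. We show that privacy holds when the problem is solved *inexactly*, by any method. Write a strongly convex quadratic risk in secret Gaussian coordinates, with a random origin and a slightly random unit, and give it to an arbitrary, even adversarial, solver. The resulting model and the entire sketched problem are jointly private, unless the model's excess risk falls below an explicit threshold. The threshold is sharp up to factors of $\log(1/\delta)$.

The theorem covers random pursuit, randomized subspace descent and zeroth-order gradient descent. It implies that plain gradient descent on the sketch, with the usual gradient-norm stopping rule, is private and attains the minimax excess risk at every condition number. One Newton step extends this to losses such as the logistic loss. No noise is added to the gradients or to the output.

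Section 1 describes the method. Section 2 gives the optimal rates, and Section 3 the privacy theorem on which they rest. Proofs are in Section 5 and the appendix.

## 1 Methodology and Related Work

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For $H\succ0$, let $\|y\|_H^2=y^\top Hy$. The standard basis vectors are $\mathbf e_j$. The letters $C,c$ denote positive absolute constants that may change between lines. Two datasets $\mathcal D,\mathcal D'$ are neighbors if they differ in one record, and a prime marks a quantity computed from $\mathcal D'$.

The feature dimension is $h$ and the sketch dimension is $m$. For $\epsilon,\delta\in(0,1]$, put

$$L=\log(14/\delta),\qquad N=m+h+L,\qquad \theta=\frac{c_0\,\epsilon}{\sqrt{NL}},\tag{1}$$

where $c_0$ is a small absolute constant fixed in Section 5.2.

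### 1.2 Empirical Risk Minimization

Let $\phi$ be a feature map into $\mathbb R^h$ with $\|\phi(x)\|\le1$. As in [Ma24], an infinite-dimensional kernel is first replaced by a finite-dimensional approximation. The regularized empirical risk is

$$J(w,\mathcal D)=\frac1n\sum_{i=1}^n\ell(\phi(x_i)^\top w,y_i)+\frac\lambda2\|w\|^2.\tag{2}$$

Except in Theorem 4, we use only that $J(\cdot,\mathcal D)$ is quadratic, with Hessian $H\succ0$ and minimizer $\bar w$. This holds for ridge regression, where $\ell(t,y)=(t-y)^2/2$. Let $\mu$ be the smallest eigenvalue of $H$ and $\kappa$ its condition number. The excess risk is

$$\mathrm{exc}(w)=J(w,\mathcal D)-J(\bar w,\mathcal D)=\tfrac12\|w-\bar w\|_H^2 .$$

### 1.3 Randomized Sketching

A *solver* is any measurable map $\mathcal A$ from quadratic functions on $\mathbb R^m$ to points of $\mathbb R^m$. It may have both $\mathcal D$ and $\mathcal D'$ built into it, but it is the same map whichever dataset is in use. Randomized solvers are covered by conditioning on their seed.

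> **Algorithm 1: Sketched risk minimization with an arbitrary solver**
>
> **Data:** $\mathcal D$.
>
> **Parameters:** Sketch dimension $m$; intercept scale $R$; unit $\Delta$; solver $\mathcal A$.
>
> **Initialization:** Draw independently, and keep secret, a matrix $S\in\mathbb R^{h\times m}$ with i.i.d. $\mathcal N(0,1)$ entries, $w_0\sim\mathcal N(0,R^2I_h)$ and $\zeta\sim\mathcal N(0,1/N)$. Set $\sigma=\Delta e^\zeta$.
>
> Form $q(\alpha)=\sigma^{-2}\big(J(w_0+\sigma S\alpha,\mathcal D)-J(w_0,\mathcal D)\big)$ and compute $\hat\alpha=\mathcal A(q)$.
>
> **Result:** $\hat w=w_0+\sigma S\hat\alpha$.

Explicitly,

$$q(\alpha)=\tfrac12\alpha^\top M\alpha+b^\top\alpha,\qquad M=S^\top HS,\qquad b=S^\top H(w_0-\bar w)/\sigma.\tag{3}$$

We allow $m>h$. In a randomized iterative method, the columns $s_1,\dots,s_m$ of $S$ are all the directions drawn during the run. For example, consider

$$w_t=w_{t-1}-\gamma_t\,\big(s_t^\top\nabla J(w_{t-1})\big)\,s_t,\qquad t=1,\dots,m.\tag{4}$$

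With fixed $\gamma_t$, this is zeroth-order gradient descent [NS17], since central differences are exact on quadratics. With $\gamma_t=1/s_t^\top Hs_t$, it is random pursuit [SMG13]. Both are instances of Algorithm 1. So are their block versions, which minimize $J$ over successive random affine subspaces [GR15], and their versions with momentum or averaging. For all of these, $\hat\alpha$ scales linearly with $b$, so $\hat w$ does not depend on $\sigma$. They are covered unmodified, with a Gaussian starting point.

### 1.4 Related Work

Three ideas come from [Ma24]: giving the sketch a random intercept, comparing neighbors by rotating the sketch, and setting aside a region around the optimum. Our rotation is a different one, and we use no theorem of that paper.

The Gram matrix $M$ alone is known to be private when $\mu$ is large enough [BBDS12]. The accurate sketch-based learners of [LPA25; Lev+26] add noise. Without added noise, [Hu+26] prove privacy of one Wishart projection of a vector, under an alignment condition. For a zeroth-order step, [WT26] prove privacy when neighboring gradients have relative discrepancy $O(\epsilon/h)$. On the negative side, [GRS25] show that projected zeroth-order descent is not private from a fixed start, and that it loses privacy on linear losses from a random start. They ask what happens for strongly convex losses from a random start. Corollary 9 gives a positive result for unconstrained quadratics. We know of no earlier privacy theorem of this kind that holds for every solver.

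In objective perturbation [CMS11], the solver's error is a liability. It is masked by further noise in [Iye+19; CC26] and analyzed for gradient descent in [WA26]. Here it is the source of privacy.

Hiding a rotation from an optimizer is a classical idea in oracle lower bounds [NY83]. Second-order energy bounds along a group action are familiar from the Mermin–Wagner argument [Pfi81].

## 2 Utility

We state the assumptions in Section 2.1 and the optimal rates in Section 2.2. Section 2.3 describes the error that gradient descent leaves behind.

### 2.1 Basic Assumptions

The assumptions involve a parameter $\eta>0$. They are imposed on all neighbors unless a particular pair is named. The unit $\Delta>0$ may depend on the dataset.

**Assumption 1 (Sensitivity).** *We have $\|\nabla J(\bar w,\mathcal D')\|\le\Delta$, $\;\|H^{-1}H'-I\|_F\le\eta$ and $|\log(\Delta'/\Delta)|\le\eta$.*

**Assumption 2 (Wide Intercept).** *We have $\|\bar w\|,\|\bar w'\|\le R$ and $\|\bar w-\bar w'\|\le\eta R$.*

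For ridge regression with $|y_i|\le1$, both hold with

$$\eta=\frac2{n\lambda},\qquad\Delta=\frac{2(1+\|\bar w\|)}n,\qquad R\ge1+\lambda^{-1/2}.$$

Indeed, $\|H-H'\|_F\le2/n$, $\|\bar w\|\le\lambda^{-1/2}$ and $\|\bar w-\bar w'\|\le\Delta/\lambda$. The constant $\Delta=2(1+\lambda^{-1/2})/n$ is also admissible.

### 2.2 Main Results

Let $m=\lceil12(h+L)\rceil$ and $\tau=432\sqrt m/\theta$. The solver $\mathcal A_{\rm GD}$ starts at $\alpha_0=0$ and iterates

$$\alpha_{t+1}=\alpha_t-\frac{\nabla q(\alpha_t)}{2\|M\|}.$$

It returns the first iterate $\alpha_T$ with $\|\nabla q(\alpha_T)\|\le\tau$.

**Theorem 3 (Utility).** *Suppose Assumptions 1 and 2 hold with $\eta\le\theta/72$, and that $R\ge36e^{2L}\kappa\tau\Delta/\mu$ for every dataset. Then Algorithm 1 with $\mathcal A_{\rm GD}$ is $(\epsilon,\delta)$-differentially private. With probability at least $1-\delta/2$,*

$$\|\nabla J(\hat w,\mathcal D)\|\le\frac{C\Delta}\theta,\qquad \mathrm{exc}(\hat w)\le C\,\frac{\Delta^2(h+L)L}{\mu\,\epsilon^2},\qquad T\le1+18\kappa\log\frac{\|H\|R}{\Delta}.$$

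The accuracy depends on neither $\kappa$ nor $R$. In particular, the intercept is not calibrated to the sensitivity: every sufficiently large $R$ gives the same bound.

For other losses, it suffices to solve the last linear system of Newton's method in this way.

**Theorem 4 (General Losses).** *In (2), let $0<\lambda\le1$, and let the derivatives of $\ell$ in its first argument satisfy $|\ell'|\le1$ and $|\ell'''|\le\ell''\le1$. Fix $\gamma$ with*

$$1/n\le\gamma\le\min\{\sqrt{\lambda/n},\;c\lambda\theta\}.$$

*Obtain a point $\tilde w$ with $\|\nabla J(\tilde w,\mathcal D)\|\le\gamma$ by any non-private procedure, and keep it secret. Apply Algorithm 1 with $\mathcal A_{\rm GD}$ to the second-order Taylor expansion of $J$ at $\tilde w$, using $\Delta=131/n$ and $R\ge\max\{9/\lambda,\,72e^{2L}\tau\Delta/\lambda^2\}$. Then $\hat w$ is $(\epsilon,\delta)$-differentially private, and with probability at least $1-\delta/2$,*

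$$J(\hat w,\mathcal D)-\min_wJ(w,\mathcal D)\le C\,\frac{(h+L)L}{\lambda n^2\epsilon^2}.$$

The condition on $\ell'''$ is the generalized self-concordance of [Bac10], and the logistic loss satisfies it. An admissible $\gamma$ exists once $\lambda\ge C\sqrt{(h+L)L}/(n\epsilon)$.

### 2.3 Error Analysis

Both lemmas assume the hypotheses of Theorem 3. Let $\nu_1\le\dots\le\nu_h$ be the nonzero eigenvalues of $M$, and let $b_i$ be the corresponding coordinates of $b$. The first lemma says that the sketch is well conditioned and that the start excites its slowest mode.

**Lemma 5.** *With probability at least $1-6e^{-L}$, the singular values of $S$ lie in $[\frac12\sqrt m,\frac32\sqrt m]$, and*

$$\Delta/2\le\sigma\le2\Delta,\qquad\|b\|\le3m\|H\|R/\Delta,\qquad b_1^2\ge3\tau\|b\|.$$

The second says that the remaining error lies mostly in the flat directions of $J$. This is what removes the condition number.

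**Lemma 6.** *On the event of Lemma 5, the gradient $g=\nabla J(\hat w,\mathcal D)$ satisfies*

$$\frac{72\Delta}\theta\le\|g\|\le\frac{1728\Delta}\theta,\qquad\frac{\|g\|^2}{72\mu}\le\mathrm{exc}(\hat w)\le\frac{\|g\|^2}{2\mu}.$$

### 2.4 Comments

*Optimality.* Take $J=\frac1{2n}\sum_i\|w-z_i\|^2$ with $\|z_i\|\le1$. For $\delta=o(1/n)$, every private algorithm has excess risk $\Omega(\min\{1,h/(n\epsilon)^2\})$ with constant probability on some dataset [BST14, Section 5]. Theorem 3, with $\mu=1$ and $\Delta=2/n$, matches this up to its dependence on $L$.

*Population risk.* In the setting of Theorem 4 with i.i.d. data, the following holds with probability $0.99$ for all $w$ [SSS08]. The regularized population excess risk is at most twice the empirical one, plus $C/(\lambda n)$. Take $\lambda=C\big(n^{-1/2}+\sqrt{(h+L)L}/(n\epsilon)\big)$, assumed to be at most $1$. The population excess risk over the unit ball is then $O(\lambda)$. For $h\ge L$, this is the rate that [Bas+19] obtain by adding noise.

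*The random start is not enough.* Replace $S$ by $I$ and take $H=\mathrm{diag}(1,2)$. The two coordinates of the error then contract by $3/4$ and $1/2$ per step. As $R\to\infty$, the second coordinate at the stopping time tends to zero in probability, so $\hat w$ reveals $\bar w_2$.

## 3 Privacy

Section 3.1 states the main theorem, and Section 3.2 explains why exact solutions fail. Sections 3.3 and 3.4 construct a symmetry that no solver can detect. Section 3.5 turns it into a privacy bound.

### 3.1 Main Results

**Definition 7 (Approximate Differential Privacy [Dwo+06]).** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(\mathcal D)\in\mathcal T]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in\mathcal T]+\delta$ for all neighbors and all measurable $\mathcal T$.*

Define the *safe region* of $\mathcal D$ by

$$\mathcal R=\Big\{w\ne\bar w:\ \big(\Delta+\eta\|\nabla J(w,\mathcal D)\|\big)\,\|\nabla J(w,\mathcal D)\|\le2\theta\mu\,\mathrm{exc}(w)\Big\}.\tag{5}$$

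Apart from the term in $\eta$, this asks that the tangent hyperplane to the level set at $w$ be at distance at least $\Delta/(\theta\mu)$ from $\bar w$.

**Theorem 8 (Privacy).** *Let $m,h\ge1$ and let $\mathcal A$ be any solver. Suppose the pair $\mathcal D,\mathcal D'$ satisfies Assumptions 1 and 2 with $\eta\le\theta$. Then for all measurable $\mathcal T$ and $\mathcal Q$,*

$$\mathbb P\big[(q,\hat w)\in\mathcal T,\ \hat w\in\mathcal R\mid\mathcal D\big]\le e^\epsilon\,\mathbb P\big[(q,\hat w)\in\mathcal T\mid\mathcal D'\big]+\delta/2,$$

$$\mathbb P[q\in\mathcal Q\mid\mathcal D]\le e^\epsilon\,\mathbb P[q\in\mathcal Q\mid\mathcal D']+\delta/4 .$$

Since $q$ is included, the solver's whole trajectory in the coordinates $\alpha$ may be published together with $\hat w$.

**Corollary 9 (Inaccuracy Implies Privacy).** *Suppose Assumptions 1 and 2 hold, with $\eta\le\theta/(2\kappa)$ for every dataset. Let $\mathcal A$ be any solver.*

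*(i) The pair $(q,\hat w)$ is $(\epsilon,\delta+\delta_1)$-differentially private, where*

$$\delta_1=\sup_{\mathcal D}\ \mathbb P\Big[\mathrm{exc}(\hat w)<\frac{2\kappa\Delta^2}{\theta^2\mu}\ \Big|\ \mathcal D\Big].$$

*(ii) Let $\Gamma$ be a constant with $\Gamma\ge34\kappa/(\theta^2\mu)$ for every dataset. Release $q$, and release $\hat w$ only if $q(\hat\alpha)-\min q\ge\Gamma$. This mechanism is $(\epsilon,\delta)$-differentially private.*

Minimax lower bounds say that a private algorithm must be inaccurate. For $m=O(h)$ and bounded $\kappa$, Corollary 9 is a converse at the same level of accuracy, up to $L$: an inaccurate solver of the sketched problem must be private.

Part (i) applies to the last iterate of (4). Part (ii) makes any convergent descent method private. Run the method, then go back along its path to a point where $q$ exceeds its final value by $\Gamma$, and withhold the output if there is none. For example, a step of random pursuit multiplies the expected excess risk by at most $1-1/(\kappa h)$. So $m\approx\kappa h$ steps give excess risk $\kappa^2h\Delta^2/(\mu\epsilon^2)$, both up to logarithms.

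When $m\ge h+L$, the threshold $\Gamma$ has order $\kappa mL/(\mu\epsilon^2)$. Its dependence on $\kappa$, $m$ and $\epsilon$ cannot be improved.

**Proposition 10 (Sharpness).** *Let $h\ge2$, $m\ge Ch$, $\kappa\ge18$, $\delta\le\epsilon/30$ and $0<\Gamma\le c\kappa m/\epsilon^2$. Let $H=H'=\mathrm{diag}(1,\kappa,\dots,\kappa)$, $\Delta'=\Delta$, $\bar w=0$ and $\bar w'=\Delta\mathbf e_1$. There is a solver with $q(\hat\alpha)-\min q=\Gamma$ almost surely for which $\hat w$ is not $(\epsilon,\delta)$-differentially private, whatever $R$ is.*

### 3.2 Perturbation Mechanism

In [Ma24], the perturbation is the *approximation* error caused by restricting $w$ to one random affine subspace. For data-independent restrictions, this approach cannot give a consistent estimator, whatever the law of the subspace.

**Proposition 11.** *Let $J=\frac1{2n}\sum_i\|w-z_i\|^2$ with $\|z_i\|\le1$. Let $K\subset\mathbb R^h$ be a random nonempty closed convex set independent of the data. If $\arg\min_KJ$ is $(\epsilon,\delta)$-differentially private, then for every $n$ its expected excess risk is at least $(1-\delta)/(16h)$ on some dataset.*

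We use the *optimization* error instead. Its size is under our control, but its law is unknown, because the solver is arbitrary. We never compute this law. We use only that the solver cannot see how its coordinates are rotated or dilated about $\bar w$.

### 3.3 Symmetries of the Sketched Problem

Describe the random draw under $\mathcal D$ by

$$\omega=(S,x,s)\in\Omega=\mathbb R^{h\times m}\times\mathbb R^h\times\mathbb R,\qquad x=w_0-\bar w,\quad s=\log\sigma.$$

Let $q_\omega$ be the sketched problem (3). The error $\hat w-\bar w$ is then

$$y(\omega)=x+e^sS\mathcal A(q_\omega).$$

Let $O_H=\{B:B^\top HB=H\}$ and $\mathcal G=\{\rho B:\rho>0,\ B\in O_H\}$. An element $U=\rho B$ of the group $\mathcal G$ acts on $\Omega$ by

$$U\cdot(S,x,s)=(BS,\ \rho Bx,\ s+\log\rho).$$

This leaves $M$ and $b$ unchanged. Hence, for every solver,

$$q_{U\cdot\omega}=q_\omega,\qquad y(U\cdot\omega)=Uy(\omega).\tag{6}$$

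We will choose $U$ as a function of $y(\omega)$. The resulting map on $\Omega$ is only measurable, but it still obeys a change of variables formula.

**Lemma 12 (Change of Variables).** *Let $\psi$ be an affine bijection of $\mathbb R^h$ with linear part $\psi_0$, and let $Y\subset\mathbb R^h\setminus\{0\}$ be measurable. Suppose $U_y\in\mathcal G$ depends measurably on $y\in Y$ and $U_yy=\psi(y)$. Then for every measurable $f\ge0$,*

$$|\det\psi_0|\int_{y(\omega)\in Y}f\big(U_{y(\omega)}\cdot\omega\big)\,d\omega\le\int_\Omega f(\omega)\,d\omega .$$

### 3.4 Matching Sketches with the Same Output

The next lemma provides elements of $\mathcal G$ that move a given error along a straight line.

**Lemma 13.** *For $y\ne0$ and $u\in\mathbb R^h$, put*

$$a=\frac{u^\top Hy}{\|y\|_H^2},\qquad A=\frac{uy^\top H-yu^\top H}{\|y\|_H^2},\qquad\vartheta=\frac{\|u\|\|Hy\|+\|y\|\|Hu\|}{\|y\|_H^2}.$$

*Then $|a|,\|A\|_*\le\vartheta$. For $|t|\vartheta\le1$ there is $U_t=\rho_tB_t\in\mathcal G$, measurable in $(y,u)$, with $U_ty=y+tu$ and*

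$$\|B_t-I-tA\|_*+|\log\rho_t-ta|\le Ct^2\vartheta^2 .$$

Now fix a pair $\mathcal D,\mathcal D'$ as in Theorem 8. Define $P=I+E=(H^{-1}H')^{1/2}$ by the binomial series. Since $H(H^{-1}H')^k$ is symmetric for every $k$,

$$HE=E^\top H,\qquad P^\top HP=H',\qquad\|E\|_F\le1-\sqrt{1-\eta}\le\eta.\tag{7}$$

Describe the draw under $\mathcal D'$ by

$$\tilde\omega=\big(PS,\ P(w_0-\bar w'),\ \log\sigma'\big).$$

By (7), the sketched problem under $\mathcal D'$ is $q_{\tilde\omega}$, and the output is $\bar w'+P^{-1}y(\tilde\omega)$. Therefore

$$\mathbb P[(q,\hat w)\in\mathcal T\mid\mathcal D']=\mathbb P[\tilde\omega\in Z_{\mathcal T}],\qquad Z_{\mathcal T}=\big\{\omega:\big(q_\omega,\ \bar w'+P^{-1}y(\omega)\big)\in\mathcal T\big\}.\tag{8}$$

To reproduce the output $\bar w+y$ under $\mathcal D'$, we must move the error from $y$ to $y+u(y)$, where

$$u(y)=P(\bar w-\bar w')+Ey.\tag{9}$$

### 3.5 Error Analysis

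The privacy loss has two parts: the cost of moving the error, and the distance between the laws of $\omega$ and $\tilde\omega$. Both lemmas assume the hypotheses of Theorem 8.

**Lemma 14.** $\ \mathbb P[(q,\hat w)\in\mathcal T,\ \hat w\in\mathcal R\mid\mathcal D]\le e^{\epsilon/2}\,\mathbb P[\omega\in Z_{\mathcal T}]+5e^{-L}$.

**Lemma 15.** *For every measurable $Z\subset\Omega$, we have $\mathbb P[\omega\in Z]\le e^{\epsilon/2}\,\mathbb P[\tilde\omega\in Z]+e^{-L}$.*

Lemma 14 is the main step. The rotation depends on the solver's output, and so depends on $S$ in an arbitrary way. Concentration bounds for a fixed quadratic form therefore do not apply, and a worst-case bound loses a factor $\sqrt{N/L}$. Instead, we move the error much further in the opposite direction and use that the total probability is at most one.

## 4 Discussion

The rates of Section 2 were already attainable by adding noise. What is new is that a solver's own error attains them, and that privacy holds for every solver. The optimal choice has $m>h$, so we do not claim a saving in dimension.

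The statement for arbitrary solvers uses that $J$ is quadratic, and Theorem 4 reaches other losses only through a Newton step. The solver must access the data through $q$ alone, which excludes minibatches, and only one point is mapped back to $\mathbb R^h$. We assume exact arithmetic. Sketches with finitely many values, such as SRHT and count sketch, lack the continuous symmetry (6) and are not covered.

## 5 Proofs

We use the following standard Gaussian bounds [DS01]. Each fails with probability at most $e^{-L}$, and the second requires $m\ge h$.

$$\begin{gathered}\|S\|\le\sqrt m+\sqrt h+\sqrt{2L},\qquad s_{\min}(S)\ge\sqrt m-\sqrt h-\sqrt{2L},\\ \|w_0\|\le R(\sqrt h+\sqrt{2L}),\qquad\zeta\le\sqrt{2L/N},\qquad\zeta\ge-\sqrt{2L/N}.\end{gathered}\tag{10}$$

Section 5.1 uses Theorem 8, whose proof in Section 5.2 is independent of it.

### 5.1 Utility Proofs Related to Section 2

#### 5.1.1 Proofs Related to Section 2.3

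*Proof of Lemma 5.* We have $\sqrt h+\sqrt{2L}\le\sqrt{3(h+L)}\le\sqrt m/2$ and $\sqrt{2L/N}<\log2$. So (10) gives the claims on $S$ and $\sigma$. It also gives $\|w_0-\bar w\|\le R\sqrt m$, whence

$$\|b\|\le\frac{3m\|H\|R}{2\sigma}\le\frac{3m\|H\|R}\Delta.$$

Let $v_1$ be the unit eigenvector of $M$ for $\nu_1$. It lies in the row space of $S$. Given $S$ and $\sigma$ satisfying the bounds above, $b_1$ is Gaussian with standard deviation $R\|HSv_1\|/\sigma\ge R\mu\sqrt m/(2\sigma)$. Hence $|b_1|\ge e^{-L}R\mu\sqrt m/(2\sigma)$, except with probability $e^{-L}$. In that case

$$\frac{b_1^2}{\|b\|}\ge\frac{e^{-2L}R\mu}{6\kappa\sigma}\ge3\tau.\qquad\square$$

*Proof of Lemma 6.* Put $r_i=(1-\nu_i/(2\nu_h))^2\in[1/4,1)$, so that $\|\nabla q(\alpha_t)\|^2=\sum_ib_i^2r_i^t$. Since $\|b\|\ge3\tau$, we have $T\ge1$, and therefore

$$\tau/2<\|\nabla q(\alpha_T)\|\le\tau.$$

The bounds on $\|g\|$ follow from $\nabla q(\alpha_T)=S^\top g/\sigma$. The upper bound on $\mathrm{exc}(\hat w)=\frac12g^\top H^{-1}g$ is immediate.

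If $\nu_i\ge2\nu_1$, then $r_i\le r_1^2$. Also $b_1^2r_1^T\le\tau^2$. Thus

$$\sum_{\nu_i\ge2\nu_1}b_i^2r_i^T\le\|b\|^2r_1^{2T}\le\frac{\|b\|^2\tau^4}{b_1^4}\le\frac{\tau^2}9 .$$

So the modes with $\nu_i<2\nu_1$ carry at least half of $\|\nabla q(\alpha_T)\|^2$. Since $S$ has rank $h$ and $\nu_1\le9m\mu/4$,

$$\mathrm{exc}(\hat w)=\frac{\sigma^2}2\sum_i\frac{b_i^2r_i^T}{\nu_i}\ge\frac{\|S^\top g\|^2}{8\nu_1}\ge\frac{\|g\|^2}{72\mu}.\qquad\square$$

#### 5.1.2 Proofs of the Main Results

*Proof of Theorem 3.* The event of Lemma 5 has probability at least $1-\delta/2$. On it, Lemma 6 gives the accuracy bounds, and

$$(\Delta+\eta\|g\|)\|g\|\le\frac\theta{36}\|g\|^2\le2\theta\mu\,\mathrm{exc}(\hat w).$$

So $\hat w\in\mathcal R$ on this event, and Theorem 8 gives $(\epsilon,\delta)$-privacy. Finally, $\nu_h/\nu_1\le9\kappa$ gives $\|\nabla q(\alpha_t)\|\le\|b\|e^{-t/(18\kappa)}$. Together with $\|b\|/\tau\le\|H\|R/\Delta$, this bounds $T$. $\square$

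*Proof of Theorem 4.* Write $\phi_i=\phi(x_i)$ and $H_w=\nabla^2J(w)=VV^\top+\lambda I$, where $V$ has columns $(\ell''(\phi_i^\top w,y_i)/n)^{1/2}\phi_i$. Moving $w$ by $v$ changes the $i$-th value of $\ell''$ by a factor of at most $e^{|\phi_i^\top v|}$. So for $\|v\|\le1$,

$$H_{w+v}-H_w=V\,\mathrm{diag}(d)\,V^\top,\qquad|d_i|\le2|\phi_i^\top v|.$$

We have $\|H_w^{-1}V\|\le\lambda^{-1/2}$ and $\|\mathrm{diag}(d)V^\top\|_F\le2\|v\|_{H_w}$. This gives the first bound below, and integrating $(H_{w+tv}-H_w)v$ over $t\in[0,1]$ gives the second:

$$\|H_w^{-1}H_{w+v}-I\|_F\le\frac{2\|v\|_{H_w}}{\sqrt\lambda},\qquad\|\nabla J(w+v)-\nabla J(w)-H_wv\|\le\|v\|_{H_w}^2.\tag{11}$$

Fix any admissible $\tilde w,\tilde w'$ for neighbors $\mathcal D,\mathcal D'$. Let $Q,Q'$ be the Taylor models, with Hessians $H,H'$ and minimizers $\bar w,\bar w'$. We check Assumptions 1 and 2 for these models.

Put $v=\tilde w'-\tilde w$. Changing one record changes $\nabla J$ by at most $2/n\le2\gamma$. Hence the gradients of $J(\cdot,\mathcal D)$ at $\tilde w$ and $\tilde w'$ differ by at most $4\gamma$, and $\|v\|\le4\gamma/\lambda\le1$. On the segment between them the Hessian is at least $H/e$. So $\|v\|_H^2\le4e\gamma\|v\|$, which gives $\|v\|_H\le7\gamma/\sqrt\lambda$. By (11),

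$$\|H^{-1}H'-I\|_F\le\frac{14\gamma}\lambda+\frac2{n\lambda}\le\eta:=\frac{16\gamma}\lambda\le\frac\theta{72}.$$

In particular, $H'\preceq2H$. Next, $\|\bar w-\tilde w\|_H\le\gamma/\sqrt\lambda$. Hence $\|\bar w-\tilde w'\|_{H'}^2\le128\gamma^2/\lambda$ and $\|\bar w-\tilde w'\|\le5\gamma/\lambda\le1$. Apply the second bound in (11) to both datasets, and use $\nabla Q(\bar w)=0$:

$$\|\nabla Q'(\bar w)\|\le\frac{128\gamma^2}\lambda+\frac2n+\frac{\gamma^2}\lambda\le\Delta .$$

Finally, $\|\bar w\|\le3/\lambda\le R$, $\;\|\bar w-\bar w'\|\le\Delta/\lambda\le\eta R$ and $\kappa/\mu\le2/\lambda^2$. The proof of Theorem 3 now gives the privacy inequality for every pair $\tilde w,\tilde w'$. Averaging over their laws proves privacy.

For accuracy, let $g=\nabla Q(\hat w)$. With probability at least $1-\delta/2$, we have $\|g\|\le C/(n\theta)\le\lambda/2$, provided $c$ is small. Then $\|\hat w-\tilde w\|\le1$ and $\|\hat w-\tilde w\|_H^2\le(\|g\|+\gamma)^2/\lambda$. So (11) gives $\|\nabla J(\hat w)\|\le3\|g\|+2/n$. Strong convexity finishes the proof. $\square$

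### 5.2 Privacy Proofs Related to Section 3

#### 5.2.1 Technical Lemmas

**Lemma 16.** *Let $G$ be a standard Gaussian vector, $K$ a square matrix and $k$ a vector. Suppose $\|K\|_F,\|k\|\le\epsilon_0\le1/4$ and $\|K\|\le\epsilon_0/\sqrt L$. Then for every measurable $Z$,*

$$\mathbb P[G\in Z]\le e^{C\epsilon_0\sqrt L}\,\mathbb P[(I+K)G+k\in Z]+e^{-L}.$$

#### 5.2.2 Proofs Related to Section 3.3

*Proof of Lemma 12.* Let $dB$ be Haar probability measure on the compact group $O_H$. For fixed $B$, the map $(S,x,\rho)\mapsto\rho B\cdot(S,x,0)$ is a bijection onto $\Omega$ with Jacobian $\rho^{h-1}$. Averaging over $B$ gives

$$\int_\Omega f\,d\omega=\iint\Big[\int_0^\infty\!\!\int_{O_H}f\big(\rho B\cdot(S,x,0)\big)\,dB\,\rho^{h-1}d\rho\Big]\,dS\,dx.\tag{12}$$

We apply (12) to both sides of the claim and compare the brackets. Fix $\omega_0=(S,x,0)$ and let $y_0=y(\omega_0)$. If $y_0=0$, the left bracket vanishes by (6).

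Otherwise, let $\mathcal K\subset O_H$ be the stabilizer of $y_0$, with Haar probability measure $dW$. For $y\neq0$, choose $U\in\mathcal G$ with $Uy_0=y$ and put

$$\bar f(y)=\int_{\mathcal K}f(UW\cdot\omega_0)\,dW.$$

Two choices of $U$ differ by a right factor in $\mathcal K$, so $\bar f$ is well defined.

By polar coordinates for $\|\cdot\|_H$, the image of $dB\,\rho^{h-1}d\rho$ under $(\rho,B)\mapsto\rho By_0$ is $c(y_0)\,dy$ for some constant $c(y_0)$. By right invariance of $dB$, the bracket of $f$ therefore equals $c(y_0)\int\bar f(y)\,dy$.

Now average the left integrand over $\mathcal K$ in the same way. We have $y(UW\cdot\omega_0)=y$ for all $W\in\mathcal K$, and $U_yU$ maps $y_0$ to $\psi(y)$. So this average is $\mathbf 1_Y(y)\bar f(\psi(y))$. The claim reduces to

$$|\det\psi_0|\int_Y\bar f(\psi(y))\,dy\le\int\bar f(y)\,dy,$$

which is an affine substitution. $\square$

#### 5.2.3 Proofs Related to Section 3.4

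*Proof of Lemma 13.* The matrix $A$ is a sum of two rank-one terms, so $\|A\|_*\le\vartheta$. The matrix $HA$ is antisymmetric, so $e^{\varphi A}\in O_H$ for all real $\varphi$.

Write $u=ay+u_\perp$, and put $a'=\|u_\perp\|_H/\|y\|_H$ and $z=a+ia'\in\mathbb C$. Then

$$|z|=\frac{\|u\|_H\|y\|_H}{\|y\|_H^2}\le\frac{(\|u\|\|Hu\|\|y\|\|Hy\|)^{1/2}}{\|y\|_H^2}\le\frac\vartheta2 .$$

Define

$$\rho_t=|1+tz|,\qquad\varphi(t)=\int_0^t|1+rz|^{-2}dr,\qquad B_t=e^{\varphi(t)A}.$$

If $u_\perp=0$, then $A=0$ and $U_ty=(1+ta)y=y+tu$.

Otherwise, identify the plane spanned by $y$ and $u_\perp$ with $\mathbb C$, by $y\mapsto1$ and $u_\perp\mapsto ia'$. We have $Ay=u_\perp$ and $Au_\perp=-a'^2y$, so $A$ acts as multiplication by $ia'$. Moreover, $\frac d{dt}\arg(1+tz)=a'/|1+tz|^2=a'\varphi'(t)$. Thus $U_t$ acts on this plane as multiplication by $1+tz$, and $U_ty=y+tu$.

Since $|tz|\le1/2$, we have

$$|\log\rho_t-ta|\le Ct^2\vartheta^2,\qquad|\varphi(t)|\le4|t|,\qquad|\varphi(t)-t|\le Ct^2\vartheta.$$

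The bound on $B_t$ follows from the exponential series. $\square$

#### 5.2.4 Proofs Related to Section 3.5

*Proof of Lemma 14.* Let $Y=\mathcal R-\bar w$.

*(i) The displacement is small on $Y$.* Since $H'(\bar w-\bar w')=\nabla J(\bar w,\mathcal D')$, equations (7) and (9) give

$$Hu(y)=P^{-\top}\nabla J(\bar w,\mathcal D')+E^\top Hy.$$

So $\|Hu\|\le2\Delta+\eta\|Hy\|$. Using $\|u\|\le\|Hu\|/\mu$, $\|y\|\le\|Hy\|/\mu$ and (5), we obtain

$$\vartheta\le\frac{2\|Hu\|\|Hy\|}{\mu\|y\|_H^2}\le4\theta\qquad(y\in Y).$$

For $|t|\le1/(4\theta)$ and $y(\omega)\in Y$, let $T_t\omega=U_t\cdot\omega$, with $U_t$ from Lemma 13 applied to $y(\omega)$ and $u(y(\omega))$. The map $y\mapsto y+tu(y)$ is affine, with linear part $I+tE$. By (7), the eigenvalues of $tE$ are real and at most $1/4$ in absolute value. Their absolute values sum to at most $|t|\theta\sqrt h$. Hence $\det(I+tE)\ge e^{-2|t|\theta\sqrt h}$, and Lemma 12 gives

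$$\int_{y(\omega)\in Y}f(T_t\omega)\,d\omega\le e^{2|t|\theta\sqrt h}\int_\Omega f\,d\omega\qquad(f\ge0).\tag{13}$$

*(ii) Expansion of the density.* The density of $\omega$ is $p\propto e^{-F}$, where

$$F(\omega)=\frac12\|S\|_F^2+\frac{\|x+\bar w\|^2}{2R^2}+\frac N2(s-\log\Delta)^2 .$$

Let $\mathcal E$ be the event that $y(\omega)\in Y$ and

$$\|S\|\le2\sqrt N,\qquad\|w_0\|\le2R\sqrt N,\qquad|\zeta|\le2.$$

By (10), these three bounds fail with total probability at most $4e^{-L}$. On $\mathcal E$ we also have $\|x\|\le3R\sqrt N$. Exactly,

$$\begin{aligned}F(T_t\omega)-F(\omega)={}&\mathrm{tr}\big(S^\top(B_t-I)S\big)+\tfrac12\|(B_t-I)S\|_F^2\\&+R^{-2}\Big(w_0^\top(U_t-I)x+\tfrac12\|(U_t-I)x\|^2\Big)\\&+N\zeta\log\rho_t+\tfrac N2\log^2\rho_t .\end{aligned}$$

For any matrix $W$, we have $|\mathrm{tr}(S^\top WS)|\le\|S\|^2\|W\|_*$ and $\|WS\|_F\le\|S\|\|W\|_*$. Lemma 13 also implies $\|U_t-I-t(aI+A)\|\le Ct^2\theta^2$. So on $\mathcal E$, for all $|t|\le1/(4\theta)$,

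$$p(T_t\omega)\ge p(\omega)\exp\big(-t\,\xi(\omega)-C_1Nt^2\theta^2\big).\tag{14}$$

Here $C_1$ is an absolute constant, and

$$\xi(\omega)=\mathrm{tr}(S^\top AS)+R^{-2}w_0^\top(aI+A)x+N\zeta a$$

does not depend on $t$.

*(iii) The tail of $\xi$.* Let $t_0=\sqrt{L/N}/(4\theta)$, which is at most $1/(4\theta)$. Apply (13) with $f=p$ and $t=-t_0$, and insert (14). Since $\int p=1$,

$$\mathbb E\big[e^{t_0\xi}\,\mathbf 1_{\mathcal E}\big]\le\exp\big(C_1Nt_0^2\theta^2+2t_0\theta\sqrt h\big)\le e^{(C_1+1)L}.$$

Let $\mathcal E_1$ be the part of $\mathcal E$ on which

$$\xi\le(C_1+2)L/t_0=4(C_1+2)c_0\epsilon.$$

By Markov's inequality, $\mathbb P[\mathcal E\setminus\mathcal E_1]\le e^{-L}$.

*(iv) The comparison.* Take $t=1$, which is allowed because $\theta\le1/4$. Suppose $\omega\in\mathcal E_1$ and $(q_\omega,\bar w+y(\omega))\in\mathcal T$. By (6) and (9), the point $T_1\omega$ has the same sketched problem and has error $P(y(\omega)+\bar w-\bar w')$. So $T_1\omega\in Z_{\mathcal T}$. Apply (14), and then (13) with $f=p\,\mathbf 1_{Z_{\mathcal T}}$:

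$$\mathbb P\big[(q,\hat w)\in\mathcal T,\ \mathcal E_1\mid\mathcal D\big]\le\exp\Big(4(C_1+2)c_0\epsilon+C_1N\theta^2+2\theta\sqrt h\Big)\,\mathbb P[\omega\in Z_{\mathcal T}].$$

By (1), the exponent is at most $\epsilon/2$ when $c_0$ is small. The event $\{\hat w\in\mathcal R\}\setminus\mathcal E_1$ has probability at most $5e^{-L}$. $\square$

*Proof of Lemma 15.* Use the coordinates $\big(S,\ (x+\bar w)/R,\ \sqrt N(s-\log\Delta)\big)$ on $\Omega$. In them, $\omega$ is a standard Gaussian vector $G$, and $\tilde\omega$ has the law of $(I+K)G+k$. Here $K$ is block diagonal, with $m+1$ copies of $E$ and one zero entry, and

$$k=\Big(0,\ \frac{\bar w-\bar w'-E\bar w'}R,\ \sqrt N\log\frac{\Delta'}\Delta\Big).$$

By (7) and Assumptions 1 and 2, $\|K\|\le\theta$ and $\|K\|_F,\|k\|\le3\theta\sqrt N$. Apply Lemma 16 with $\epsilon_0=3\theta\sqrt N=3c_0\epsilon/\sqrt L$, and take $c_0$ small. $\square$

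#### 5.2.5 Proofs of the Main Results

*Proof of Theorem 8.* Combine Lemma 14, Lemma 15 and (8). The additive term is $(5+e^{\epsilon/2})e^{-L}\le\delta/2$. For the second claim, apply Lemma 15 to $Z=\{\omega:q_\omega\in\mathcal Q\}$. $\square$

*Proof of Corollary 9.* Let $r=\|w-\bar w\|_H$, so that $\|\nabla J(w)\|\le\sqrt{\kappa\mu}\,r$. Then $\eta\|\nabla J(w)\|^2\le\theta\mu r^2/2$. If $\mathrm{exc}(w)\ge2\kappa\Delta^2/(\theta^2\mu)$, then also $\Delta\|\nabla J(w)\|\le\theta\mu r^2/2$, so $w\in\mathcal R$. This proves (i).

In (ii), whether the test is passed depends only on $q$. Suppose it is passed and $\zeta\ge-\sqrt2$. Then $\mathrm{exc}(\hat w)\ge\sigma^2\Gamma\ge\Delta^2\Gamma/17$, so $\hat w\in\mathcal R$. The bound on $\zeta$ fails with probability at most $e^{-L}$. Apply the first claim of Theorem 8 to outcomes that pass the test, and the second to those that do not. The additive terms total $\delta/2+\delta/14+\delta/4\le\delta$. $\square$

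## A Technical Proofs

### A.1 Proof of the Result in Section 5.2.1

*Proof of Lemma 16.* Write $(I+K)^{-1}=I+W$, so that $\|W\|_F\le\frac43\|K\|_F$ and $\|W\|\le\frac43\|K\|$. The log-ratio of the two densities, evaluated at $G$, is

$$-\log\det(I+W)+\tfrac12\|(I+W)(G-k)\|^2-\tfrac12\|G\|^2 .$$

Its mean is

$$\mathrm{tr}\,W-\log\det(I+W)+\tfrac12\|W\|_F^2+\tfrac12\|(I+W)k\|^2\le C\epsilon_0^2.$$

Its quadratic part has Frobenius norm at most $C\epsilon_0$ and operator norm at most $C\epsilon_0/\sqrt L$. Its linear part has norm at most $C\epsilon_0$. By the Hanson–Wright inequality [RV13] and the Gaussian tail bound, the log-ratio exceeds $C\epsilon_0\sqrt L$ with probability at most $e^{-L}$. $\square$

### A.2 Proofs of the Lower Bounds in Section 3

*Proof of Proposition 10.* The solver estimates the flat direction of $H$ and keeps its error away from it.

Let $S_0$ consist of the first $m-1$ columns of $S$. Let $v$ be an eigenvector of $S_0^\top HS_0$ for its smallest nonzero eigenvalue, padded with a zero. Put

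$$d=\mathbf e_m-\frac{v^\top M\mathbf e_m}{v^\top Mv}\,v,\qquad\hat\alpha=\alpha^*+\sqrt{\frac{2\Gamma}{d^\top Md}}\;d,$$

where $\alpha^*$ is the least-norm minimizer of $q$. This is a function of $q$, and it leaves a gap of exactly $\Gamma$.

Let $\hat u=(\hat u_1,\hat u_-)$ be a bottom unit eigenvector of $\hat H=H^{1/2}S_0S_0^\top H^{1/2}/(m-1)$. Let $z=H^{1/2}s_m\sim\mathcal N(0,H)$, which is independent of $\hat u$, and let $z^\perp=z-(\hat u^\top z)\hat u$. Then $H^{1/2}Sd=z^\perp$. The first coordinate of the error is therefore

$$X=\sigma\sqrt{2\Gamma}\;z_1^\perp/\|z^\perp\|,$$

and its law is the same under both datasets.

For $m\ge Ch$, the following three bounds hold together with probability at least $0.99$:

- $\hat H_{11}\le9/4\le\kappa/8$.
- The lower right $(h-1)\times(h-1)$ block of $\hat H$ is at least $(\kappa/4)I$.
- The rest of the first column of $\hat H$ has squared norm at most $C\kappa h/m$, by Markov's inequality.

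The eigenvector equation then gives $\|\hat u_-\|^2\le Ch/(\kappa m)\le1/2$. Given $\hat u$, the variable $z_1^\perp$ is centered Gaussian with variance at most $\kappa\|\hat u_-\|^2\le Ch/m$. On $\hat u^\perp$ the form $H$ is at least $\kappa/2$, so $\|z^\perp\|^2$ stochastically dominates $(\kappa/2)\chi^2_{h-1}$. Hence, with probability at least $0.95$,

$$|X|\le C\Delta\sqrt{\Gamma/(\kappa m)}<\Delta/(2\epsilon).$$

Privacy would give $\mathbb P[X\in I]\le e^\epsilon\,\mathbb P[X+\Delta\in I]+\delta$ for every interval $I$. Iterate this $j=\lceil1/\epsilon\rceil\le2/\epsilon$ times, starting from $I=(-\Delta/(2\epsilon),\Delta/(2\epsilon))$. We obtain $0.95\le e^2(0.05+j\delta)<0.87$, a contradiction. $\square$

*Proof of Proposition 11.* The output law on the all-zero dataset has at most countably many atoms. Choose a neighboring dataset whose mean $z$ is not an atom and has $\|z\|\le1/2$. On this neighbor, the output equals $z$ whenever $z\in K$. So privacy gives $\mathbb P[z\in K]\le\delta$.

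If $z\notin K$, there is a unit vector $u$ with $K\subset\{w:u^\top(w-z)\le0\}$. Then

$$\sum_{j=1}^h\sum_\pm\mathrm{dist}(z\pm\mathbf e_j/2,\,K)^2\ge\sum_{j=1}^h\frac{u_j^2}4=\frac14 .$$

So one of these $2h$ points has expected squared distance at least $(1-\delta)/(8h)$ from $K$. On the dataset consisting of $n$ copies of that point, the excess risk is half the squared distance. $\square$
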